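\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bbet}{\boldsymbol{\beta}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\err}{\mathrm{err}}

\title{Why Do Wide Networks Learn Analytic Functions?\\ A Proof by Summing Squared Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much theory does it take to show that a neural network learns analytic functions? Agarwala et al.\ (2021) proved that a wide two-layer network trained by SGD learns an analytic function $g$ on the sphere from $O((M_g+\log(1/\delta))/\eps^2)$ examples, where $M_g$ is read off from the power series of $g$. We give a short, self-contained proof. The residuals of the network satisfy an exact triangular recursion. Multiplying each equation by its own residual and summing shows that the total squared error of SGD is $O(M_g)$. The argument inverts no Gram matrix, uses no Rademacher complexity, constructs no weights representing $g$, and makes no comparison with a linearized training run. It applies to every input distribution, with step size $1$ and a width of $16n^4$ for $n$ training steps.
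\end{abstract}

\section{Introduction}

A proof that a network learns a target function usually starts by finding good weights. One shows that some weights near the random initialization fit the target, that training does about as well as those weights, and that the result generalizes. Each step has an approximation error to control, and the first is often the least transparent, since a ReLU network does not resemble a power series.

\citet{agarwala21} showed that one network can learn many unrelated tasks, coded by clusters, decision trees or small programs. Their upper bounds all come from one theorem: analytic functions are learnable, with a sample complexity determined by their power series. Its proof rests on the analysis of \citet{arora19}, which follows gradient descent until it interpolates the data and measures the resulting weights through an inverse Gram matrix. The statement, however, involves only a power series and a number of examples. We ask whether the proof can do without the good weights.

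\subsection{Our results}

It can. We prove the theorem (Theorem 1 of \citet{agarwala21}, stated formally as their Theorems 7 and 8) by working with the residuals of SGD. All we need to know about the target is one Cauchy--Schwarz inequality. All we need to know about the network is that inner products of its gradients stay within $1/(2n)$ of a fixed kernel.

We obtain the same complexity parameter $M_g$, for multivariate series of unbounded degree, every input distribution, and losses that need not be convex (Theorem~\ref{thm:main}). The guarantee holds with high probability for a single network, and no logarithmic factor is lost. The width depends on neither the dimension nor a least eigenvalue, so repeated inputs are allowed. The whole proof is in Appendices~\ref{sec:kernel} and~\ref{sec:analytic}, and the only result it imports is Hoeffding's inequality.

The theorem leaves the training schedule open, and we use that freedom. We initialize the hidden units in cancelling pairs, make one pass of SGD on the squared loss, and keep the iterate that does best on held-out examples. We make no claim about the interpolating solution studied in the original proof. Appendix~\ref{sec:ext} covers the variants: unbounded losses, other activations and kernels, and training of the output layer alone.

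\subsection{Related work}

The theorem and the device of appending a constant input coordinate are due to \citet{agarwala20,agarwala21}. Their proof combines the optimization and Rademacher bounds of \citet{arora19} with a pseudoinverse inequality and asymptotics for the coefficients of the neural tangent kernel \citep{jacot18}. It takes the width polynomial in $n/\lambda_0$, where $\lambda_0$ bounds the least eigenvalue of the Gram matrix from below. We keep the tensor identity behind their bound (Lemma~\ref{lem:series}) and replace the rest.

The simplest alternative route we know is through online learning. \citet{daniely20} learns the tangent kernel space in three steps: he couples SGD on the network to SGD on a linear model, samples an integral representation of the target to obtain good weights, and applies the convex SGD bound. The guarantee is in expectation, for convex losses. \citet{cao19} and \citet{ji20} treat classification, also by measuring progress toward reference weights. Daniely, and Ji and Telgarsky, obtain much smaller widths than ours. The difference in our proof is that Lemma~\ref{lem:sum} takes the place of the reference weights, their approximation error and the convexity argument.

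\citet{su19} and \citet{xu21} also follow the predictions of a network through a recursion, but their bounds depend on the spectrum of an integral operator, and hence on the input distribution. \citet{lee26} gives explicit ReLU integral representations of polynomials. These yield approximation bounds rather than guarantees for training.

Our ingredients are classical. For an exact kernel, Lemma~\ref{lem:sum} is the noise-free Widrow--Hoff bound \citep{clw93}, proved by the calculation familiar from the perceptron \citep{novikoff62}. The stability of activation patterns in Lemma~\ref{lem:stable} comes from \citet{li18} and \citet{du19}. Paired initialization is used by \citet{chizat19} and \citet{daniely20}, and selection on held-out data goes back to \citet{littlestone89}. What we add is the observation that, written in terms of residuals, the Widrow--Hoff bound tolerates arbitrary small errors in the kernel entries and so applies to the network itself. We also replace the coefficient asymptotics by a short differentiation.

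\section{Technical Overview}

This section states the theorem informally and explains the calculation behind it. Formal statements and proofs are in Appendix~\ref{sec:theory}.

\subsection{Learning analytic functions}

For a power series $g(y)=\sum_k a_ky^k$, write $\tilde g(y)=\sum_k|a_k|y^k$.

\begin{theorem}[Informal; \citealp{agarwala21}]\label{thm:informal}
Suppose $\beta=\|\bbet\|_2$ is smaller than the radius of convergence of $g$. On the unit sphere, SGD on a two-layer ReLU network of width $\mathrm{poly}(n)$ learns $g(\bbet\cdot\x)$ to error $\eps$ from
\[
n=O\big((\beta\tilde g'(\beta)+\tilde g(0))^2/\eps^2\big)
\]
examples.
\end{theorem}

For a multivariate series, $\tilde g$ is formed by taking absolute values of the coefficients and replacing each linear factor $\bbet\cdot\x$ by $\|\bbet\|y$. The bound is then $O(M_g/\eps^2)$ with $\sqrt{M_g}=\tilde g'(1)+\tilde g(0)$.

\subsection{Summing the squared residuals}

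Let $e_t$ be the error of the network on the $t$th example, just before it trains on that example. The network starts at zero, and step $i$ changes its prediction at $\x_t$ by a multiple $H_{it}$ of $e_i$. Thus
\[
e_t=g(\x_t)-\sum_{i<t}H_{it}e_i .
\]
In a wide network $H_{it}$ is close to a kernel value $K(\x_i\cdot\x_t)$. Multiply by $e_t$, sum over $t$, and put $Q=\sum_{i,j}e_ie_jK(\x_i\cdot\x_j)$. The target contributes at most $B\sqrt Q$, where $B=9\sqrt{M_g}$. The sum over $i<t$ contributes $-Q/2$, up to terms that the left side absorbs. Since $B\sqrt Q-Q/2\le B^2/2$ whatever $Q$ is, we get
\[
\sum_{t\le n}e_t^2\le B^2 .
\]
The average error is therefore at most $B/\sqrt n$. Each $e_t$ is measured on a fresh example, so this is already a statement about test error.

\section{Conclusion and Future Work}

The learnability of analytic functions follows from a bound on the residuals of SGD, without any description of the weights that SGD should find. Our entrywise treatment of the kernel is wasteful in the width. Can a residual argument reach the widths of \citet{daniely20}? Can an equally short argument give the same guarantee for the last iterate, with no held-out data?

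\appendix

\section{Theoretical Results}\label{sec:theory}

\subsection{Kernel learning bounds}\label{sec:kernel}

Inputs are drawn i.i.d.\ from an arbitrary distribution $\mathcal D$ on the unit sphere of $\mathbb R^d$ and labeled by $g$. The loss satisfies $0\le\Lo(y,y')\le|y-y'|$, as does any nonnegative $1$-Lipschitz loss with $\Lo(y,y)=0$. Write
\[
\err(f)=\E_{\x\sim\mathcal D}\,\Lo(g(\x),f(\x)),\qquad \Lambda=\sup\Lo .
\]
The setting of \citet{arora19} is $\Lambda\le1$. The case $\Lambda=\infty$ is treated in Proposition~\ref{prop:unbounded}.

\paragraph{Network and training.}
Put $\z=(\x,1)/\sqrt2$, $\sigma(u)=\max\{u,0\}$ and $\sigma'(u)=\mathbf 1(u>0)$. For even $m$ and a matrix $W$ with rows $\w_r$, let
\begin{equation}\label{eq:net}
f_W(\x)=\frac1{\sqrt m}\sum_{r=1}^m(-1)^r\sigma(\w_r\cdot\z).
\end{equation}
The initial matrix $W_1$ has rows $\w^0_{2j-1}=\w^0_{2j}\sim N(0,I)$, independently for each $j$. Write $f_t=f_{W_t}$, so that $f_1=0$. SGD on the squared loss with step size $1$ is
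\[
e_t=g(\x_t)-f_t(\x_t),\qquad W_{t+1}=W_t+e_t\nabla f_{W_t}(\x_t),
\]
where gradients are taken in $W$. The output $\hat f$ is the one among $f_1,\dots,f_n$ with the least average loss on $n$ further examples.

Two unit vectors at angle $\theta$ both have positive inner product with a standard Gaussian vector with probability $(\pi-\theta)/2\pi$. Hence $\E\langle\nabla f_{W_1}(\x),\nabla f_{W_1}(\x')\rangle=K(\x\cdot\x')$, where
\begin{equation}\label{eq:ntk}
K(s)=\frac{1+s}{2}\Big(\frac14+\frac1{2\pi}\arcsin\frac{1+s}2\Big),\qquad K(1)=\frac12 .
\end{equation}
The Taylor coefficients of $\arcsin$ are nonnegative and summable. So are those of $\arcsin\frac{1+s}2$ and of $K$, by substitution.

\begin{definition}
A \emph{kernel} is a series $K(s)=\sum_kb_ks^k$ with $b_k\ge0$ and $0<K(1)<\infty$. For finitely many unit vectors $\x_i$ and reals $c_i$, put
\begin{equation}\label{eq:Q}
Q(c)=\sum_{i,j}c_ic_jK(\x_i\cdot\x_j)=\sum_kb_k\Big\|\sum_ic_i\x_i^{\otimes k}\Big\|^2 .
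\end{equation}
A function $g$ is \emph{$B$-bounded} for $K$ if $\sum_ic_ig(\x_i)\le B\sqrt{Q(c)}$ for all such choices.
\end{definition}

This is the usual dual description of a ball in the kernel's Hilbert space, although we will not need that fact.

\begin{theorem}\label{thm:residual}
Let $g$ be $B$-bounded for the kernel \eqref{eq:ntk}, let $n\ge B^2$, and let $m\ge16n^4$. For any fixed unit vectors $\x_1,\dots,\x_n$, with probability at least $1-e^{-n}$ over $W_1$,
\[
\sum_{t\le n}e_t^2\le B^2 .
\]
\end{theorem}

The proof uses two lemmas. The first is deterministic, so its coefficients $H_{it}$ may depend on the residuals in any way.

\begin{lemma}\label{lem:sum}
Let $g$ be $B$-bounded for a kernel with $K(1)=1/2$, and let $T\le n$. Suppose that for all $t\le T$,
\[
e_t=g(\x_t)-\sum_{i<t}H_{it}e_i,\qquad\text{where}\quad|H_{it}-K(\x_i\cdot\x_t)|\le\frac1{2n}.
\]
Then $S=\sum_{t\le T}e_t^2$ and $Q=Q(e_1,\dots,e_T)$ satisfy $S+Q\le2B\sqrt Q$. In particular $S\le B^2$.
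\end{lemma}

\begin{proof}
Summing over pairs $i<t\le T$, we have $\sum_{i<t}K(\x_i\cdot\x_t)e_ie_t=Q/2-S/4$ and $\sum_{i<t}|e_ie_t|\le nS/2$. Multiply the $t$th equation by $e_t$ and sum:
\[
S=\sum_te_tg(\x_t)-\sum_{i<t}H_{it}e_ie_t\le B\sqrt Q-\Big(\frac Q2-\frac S4\Big)+\frac S4 .
\]
Thus $S\le2B\sqrt Q-Q\le B^2$.
\end{proof}

Put $\rho=n/\sqrt m$. Call $W$ \emph{near} if $\|\w_r-\w_r^0\|\le\rho$ for every $r$.

\begin{lemma}\label{lem:stable}
With probability at least $1-e^{-n}$, for all $i\ne j$ and all near $W,W'$,
\[
\big|\langle\nabla f_W(\x_i),\nabla f_{W'}(\x_j)\rangle-K(\x_i\cdot\x_j)\big|\le2\rho .
\]
\end{lemma}

\begin{proof}
Fix $\{i,j\}$. Let $\mu_r=\min\{\w_r^0\cdot\z_i,\w_r^0\cdot\z_j\}$ and $p=\Pr[\mu_r>0]$, so that $K(\x_i\cdot\x_j)=(\z_i\cdot\z_j)p$. The inner product equals $(\z_i\cdot\z_j)\hat p$, where $\hat p$ is the fraction of $r$ with $\w_r\cdot\z_i>0$ and $\w'_r\cdot\z_j>0$. For all near $W,W'$,
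\[
\frac1m\sum_r\mathbf 1(\mu_r>\rho)\ \le\ \hat p\ \le\ \frac1m\sum_r\mathbf 1(\mu_r>-\rho).
\]
The standard Gaussian density is below $1/2$, so both outer terms have mean within $\rho$ of $p$. Each is an average of $m/2$ independent indicators. By Hoeffding's inequality, the left one is below $p-2\rho$ with probability at most $e^{-m\rho^2}=e^{-n^2}$, and likewise for the right one exceeding $p+2\rho$. Over all pairs, the failure probability is at most $n(n-1)e^{-n^2}\le e^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:residual}]
Integrating along the segment from $W_i$ to $W_{i+1}$ gives, exactly,
\[
f_{i+1}(\x_t)-f_i(\x_t)=H_{it}e_i,\qquad
H_{it}=\int_0^1\big\langle\nabla f_{W_i}(\x_i),\nabla f_{(1-s)W_i+sW_{i+1}}(\x_t)\big\rangle\,ds .
\]
Since $f_1=0$, the residuals obey the recursion of Lemma~\ref{lem:sum}.

Assume the event of Lemma~\ref{lem:stable}, and suppose inductively that $\sum_{i<T}e_i^2\le B^2$, where $T\le n$. Step $i$ moves each row by at most $|e_i|/\sqrt m$, and $\sum_{i<T}|e_i|\le B\sqrt n\le n$. So $W_1,\dots,W_T$ and the segments between them are near. Hence $|H_{it}-K(\x_i\cdot\x_t)|\le2\rho\le1/(2n)$ for $i<t\le T$, and Lemma~\ref{lem:sum} gives $\sum_{i\le T}e_i^2\le B^2$.
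\end{proof}

The passage from residuals to test error is standard. It uses only that $f_t$ is chosen before $\x_t$ is drawn.

\begin{lemma}\label{lem:select}
With probability at least $1-\delta$,
\[
\err(\hat f)\le\frac8n\sum_{t\le n}|e_t|+\frac{12\Lambda}{n}\log\frac{n+2}\delta .
\]
\end{lemma}

\begin{proof}
Divide the loss by $\Lambda$, and put $L=\log((n+2)/\delta)$. On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. So if $X_t\in[0,1]$ has mean $\nu_t$ given the past, both $\exp\sum_t(\nu_t/2-X_t)$ and $\exp\sum_t(X_t-2\nu_t)$ have expectation at most $1$. By Markov's inequality, each of
\[
\text{(i)}\ \ \sum\nu_t\le2\sum X_t+2L,\qquad\qquad\text{(ii)}\ \ \sum X_t\le2\sum\nu_t+L
\]
fails with probability at most $\delta/(n+2)$.

Let $f_*$ be the iterate of least error, and let $\widehat\err$ denote average held-out loss. Conditionally on training, apply (i) to the held-out losses of each iterate and (ii) to those of $f_*$:
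\[
\err(\hat f)\le2\,\widehat\err(\hat f)+2L/n\le2\,\widehat\err(f_*)+2L/n\le4\,\err(f_*)+4L/n .
\]
The loss of $f_t$ on $\x_t$ has conditional mean $\err(f_t)$ and is at most $|e_t|/\Lambda$. So one more use of (i) gives $n\,\err(f_*)\le2\sum_t|e_t|/\Lambda+2L$. Combine the two bounds and multiply by $\Lambda$.
\end{proof}

\subsection{Learning analytic functions}\label{sec:analytic}

Following \citet{agarwala21}, consider a series and its auxiliary function
\begin{equation}\label{eq:g}
g(\x)=\sum_{k\ge0}\sum_{v\in V_k}a_v\prod_{j=1}^k(\bbet_{v,j}\cdot\x),\qquad
\tilde g(y)=\sum_k\tilde a_ky^k,\quad \tilde a_k=\sum_{v\in V_k}|a_v|\prod_{j=1}^k\|\bbet_{v,j}\|,
\end{equation}
where $V_k$ indexes the terms of degree $k$. We assume that
\[
\sqrt{M_g}:=\tilde g'(1)+\tilde g(0)=\sum_k\max\{k,1\}\,\tilde a_k
\]
is finite, so the series converges absolutely on the sphere. It remains to show that $g$ is $9\sqrt{M_g}$-bounded.

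\begin{lemma}\label{lem:series}
For any kernel, $g$ is $B$-bounded with $B=\sum_{k:\tilde a_k>0}\tilde a_kb_k^{-1/2}$, provided this sum is finite.
\end{lemma}

\begin{proof}
Let $T_k=\sum_ic_i\x_i^{\otimes k}$. By \eqref{eq:Q}, $b_k\|T_k\|^2\le Q(c)$. By Cauchy--Schwarz,
\[
\sum_ic_ig(\x_i)=\sum_k\sum_{v\in V_k}a_v\langle\bbet_{v,1}\otimes\dots\otimes\bbet_{v,k},T_k\rangle\le\sum_k\tilde a_k\|T_k\|\le B\sqrt{Q(c)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:coef}
The kernel \eqref{eq:ntk} has $b_k^{-1/2}\le9\max\{k,1\}$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Let $A(s)=\arcsin\frac{1+s}2=\sum_k\alpha_ks^k$, and recall that $\alpha_k\ge0$. Differentiating $A'(s)=((1-s)(3+s))^{-1/2}$ gives
\[
A''(s)=A'(s)\cdot\frac12\Big(\frac1{1-s}-\frac1{3+s}\Big).
\]
The factor $A'$ has nonnegative coefficients and constant term $1/\sqrt3$. Every coefficient of the other factor is at least $\frac12(1-\frac13)=\frac13$. So $k(k-1)\alpha_k\ge1/(3\sqrt3)$ for $k\ge2$. Also $\alpha_0=\pi/6$ and $\alpha_1=1/\sqrt3$, so $\max\{k,1\}^2\alpha_k\ge1/(3\sqrt3)$ for all $k$. Finally, $b_k\ge\alpha_k/(4\pi)$ by \eqref{eq:ntk}, and $12\sqrt3\,\pi<81$.
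\end{proof}

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
Let $g$ be as in \eqref{eq:g}, let $n\ge81M_g$, and let $m\ge16n^4$. For every $\mathcal D$, with probability at least $1-\delta-e^{-n}$,
\begin{equation}\label{eq:main}
\err(\hat f)\le72\sqrt{\frac{M_g}n}+\frac{12\Lambda}n\log\frac{n+2}\delta .
\end{equation}
In particular, for $\Lambda\le1$, $\eps\le1$ and $\delta\le1/2$, the error is below $\eps$ with probability at least $1-\delta$ after
\[
O\big((M_g+\log(1/\delta))/\eps^2\big)
\]
examples, where the implied constant is absolute.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:series} and~\ref{lem:coef}, $g$ is $B$-bounded with $B=9\sqrt{M_g}$. Theorem~\ref{thm:residual}, applied conditionally on the inputs, gives $\sum_t|e_t|\le B\sqrt n$ with probability at least $1-e^{-n}$. Lemma~\ref{lem:select} then gives \eqref{eq:main}. For the last claim, use \eqref{eq:main} with $\delta/2$, note that $\log(n+2)\le2\sqrt n$, and take $n=\lceil C(M_g+\log(1/\delta))/\eps^2\rceil$ for a large constant $C$. The algorithm uses $2n$ examples.
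\end{proof}

For the function $\sum_ka_k(\bbet\cdot\x)^k$ we have $\tilde a_k=|a_k|\beta^k$, so $\sqrt{M_g}=|a_0|+\sum_kk|a_k|\beta^k$. This is the quantity in Theorem~\ref{thm:informal}. The calculus of bounds of \citet{agarwala21} follows as well.

\begin{corollary}[Product and chain rules]
Let $g,h$ be as in \eqref{eq:g}, and let $\phi$ be a power series with radius of convergence greater than $\tilde h(1)$. Theorem~\ref{thm:main} applies to $gh$ and to $\phi\circ h$, with
\[
\sqrt{M_{gh}}=\tilde g'(1)\tilde h(1)+\tilde g(1)\tilde h'(1)+\tilde g(0)\tilde h(0),\qquad
\sqrt{M_{\phi\circ h}}=\tilde\phi'(\tilde h(1))\tilde h'(1)+\tilde\phi(\tilde h(0)).
\]
\end{corollary}

\begin{proof}
Expanding without collecting terms gives series of the form \eqref{eq:g} whose auxiliary functions are $\tilde g\tilde h$ and $\tilde\phi\circ\tilde h$. Differentiate these at $1$ and evaluate them at $0$.
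\end{proof}

\subsection{Other losses and other kernels}\label{sec:ext}

The same algorithm handles unbounded losses, because its iterates stay bounded.

\begin{proposition}\label{prop:unbounded}
In \eqref{eq:main}, $\Lambda$ may be replaced by $\min\{\Lambda,27\sqrt{M_g}\}$.
\end{proposition}

\begin{proof}
Let $B=9\sqrt{M_g}$ and assume the event of Lemma~\ref{lem:stable}. Fix $t\le n$, and form $S$ and $Q$ from $e_1,\dots,e_{t-1}$. Expand the squared Frobenius norm of $W_t-W_1=\sum_{i<t}e_i\nabla f_{W_i}(\x_i)$. Using $\|\nabla f\|\le1$ on the diagonal and Lemma~\ref{lem:stable} off it,
\[
\|W_t-W_1\|^2\le S+(Q-S/2)+S/2=S+Q\le4B^2 ,
\]
where the last step follows from $S+Q\le2B\sqrt{S+Q}$. Since $f_W(\x)$ is $1$-Lipschitz in $W$, we get $|f_t|\le2B$ on the whole sphere. Also $|g|\le\tilde g(1)\le\sqrt{M_g}\le B$. So on this event, truncating the loss at $3B$ changes neither the error of any iterate nor the choice of $\hat f$. Apply Lemma~\ref{lem:select} to the truncated loss.
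\end{proof}

Thus for every loss and all $\eps,\delta\in(0,1)$, it suffices to take
\[
n=O\Big(\frac{M_g}{\eps^2}+\Big(1+\frac{\min\{\Lambda,\sqrt{M_g}\}}\eps\Big)\log\frac2\delta\Big).
\]
For fixed $\delta$ this is $O(M_g/\eps^2)$ when $\sqrt{M_g}\ge\eps$. When $\sqrt{M_g}<\eps$, the untrained network already has error below $\eps$. This gives Theorem~\ref{thm:informal} for all losses, and also covers the range $\delta>1/2$ left out of Theorem~\ref{thm:main}.

Next we recover the bound for general kernels \citep[Corollary~3]{agarwala21}. Consider the following models, in which $\w$ is a standard Gaussian vector and $\z$ may be either $\x$ or $(\x,1)/\sqrt2$.
\begin{enumerate}
\item[(a)] Kernel SGD with step size $\eta$: $f_1=0$ and $f_{t+1}(\x)=f_t(\x)+\eta e_tK(\x_t\cdot\x)$.
\item[(b)] Training the output weights of $m^{-1/2}\sum_ru_r\sigma(\w_r\cdot\z)$ from $u=0$, with fixed independent Gaussian $\w_r$. Here $K(\x\cdot\x')=\E\,\sigma(\w\cdot\z)\sigma(\w\cdot\z')$.
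\item[(c)] Training the hidden weights of \eqref{eq:net}, for a Lipschitz $\sigma$ whose derivative has bounded variation. Here $K(\x\cdot\x')=(\z\cdot\z')\,\E\,\sigma'(\w\cdot\z)\sigma'(\w\cdot\z')$.
\end{enumerate}

\begin{theorem}\label{thm:general}
Suppose the model has kernel $K(s)=\sum_kb_ks^k$. Use step size $\eta=1/(2K(1))$, put $B=\eta^{-1/2}\sum_{k:\tilde a_k>0}\tilde a_kb_k^{-1/2}$, and let $n\ge B^2$. For sufficiently large $m$, with probability at least $1-\delta-e^{-n}$,
\[
\err(\hat f)\le\frac{8B}{\sqrt n}+\frac{12\Lambda}n\log\frac{n+2}\delta .
\]
For Lipschitz $\sigma$, any $m\ge C_\sigma n^4$ suffices.
\end{theorem}

\begin{proof}
The kernel $\eta K$ has value $1/2$ at $1$, and $g$ is $B$-bounded for it by Lemma~\ref{lem:series}. To apply Lemmas~\ref{lem:sum} and~\ref{lem:select} as before, we need only $|H_{it}-\eta K(\x_i\cdot\x_t)|\le1/(2n)$.

In (a) the difference is zero.

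In (b), $H_{it}/\eta$ is the average of the $m$ independent products $\sigma(\w_r\cdot\z_i)\sigma(\w_r\cdot\z_t)$. Since $K(1)<\infty$, these are uniformly integrable over all pairs of inputs, so the weak law of large numbers applies uniformly. For Lipschitz $\sigma$ they are subexponential, and Bernstein's inequality bounds the failure probability of each pair by $2e^{-c_\sigma m/n^2}$.

In (c), run the induction of Theorem~\ref{thm:residual} with $\rho=\eta\|\sigma'\|_\infty n/\sqrt m$. In Lemma~\ref{lem:stable}, replace the two indicators by the infimum and supremum of $\sigma'(u)\sigma'(v)$ over $|u-\w_r^0\cdot\z_i|\le\rho$ and $|v-\w_r^0\cdot\z_j|\le\rho$. The oscillation of $\sigma'$ on $[y-\rho,y+\rho]$, integrated over $y$, is at most $2\rho$ times the total variation of $\sigma'$. So the two means differ by $O_\sigma(\rho)$, and $\E\,\sigma'(\w\cdot\z_i)\sigma'(\w\cdot\z_j)$ lies between them. Hoeffding's inequality gives the lemma with error $O_\sigma(n/\sqrt m)$, which suffices for $m\ge C_\sigma n^4$.
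\end{proof}

For slowly decaying kernels, meaning $b_k^{-1/2}=O(\max\{k,1\})$, we again have $B=O(\sqrt{M_g})$. If the loss is unbounded in Theorem~\ref{thm:general}, clip the iterates to $[-B,B]$ after training. Since $|g|\le B$, this increases no residual and allows $\Lambda=2B$.

\begin{remark}
The applications to task codings in \citet{agarwala21} use targets that are only uniformly within some $\eps'$ of an analytic function. This adds at most $\eps'\sqrt{nS}$ to the display in the proof of Lemma~\ref{lem:sum}. Then $S\le B^2+2\eps'\sqrt{nS}$, so $\sqrt S\le B+2\eps'\sqrt n$. If $n\ge4B^2$ and $\eps'\le1/4$, we still have $S\le n$, which is all the induction needs to keep the weights near. Hence \eqref{eq:main} holds for such targets with an extra term $16\eps'$.
\end{remark}

\section{Lower Bounds}

The sample bound $O((M_g+\log(1/\delta))/\eps^2)$ was stated above for bounded losses. No algorithm achieves it in all parameter ranges for unbounded losses, because the confidence term following Proposition~\ref{prop:unbounded} is necessary.

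\begin{proposition}
Let $\Lo(y,y')=|y-y'|$, $d\ge2$ and $\beta\ge4\eps$. Suppose an algorithm learns both functions $g(\x)=\pm\beta x_1$ from $N$ examples, under every distribution, to error $\eps$ with probability $1-\delta$. Then $N\ge\frac{\beta}{4\eps}\log\frac1{2\delta}$.
\end{proposition}

\begin{proof}
Put mass $p=2\eps/\beta\le1/2$ on the first coordinate vector and the rest on the second. With probability $(1-p)^N\ge e^{-2pN}$, every example is the second vector, and the two targets give identical data. Any prediction at the first vector is at least $\beta$ away from one of the two labels, which costs error at least $2\eps$. Hence $\delta\ge\frac12e^{-2pN}$.
\end{proof}

These targets have $M_g=\beta^2$. For $\eps=1/2$ and $\delta=e^{-\beta^2}$ the lower bound is $\Omega(\beta^3)$, whereas $(M_g+\log(1/\delta))/\eps^2=8\beta^2$.

\end{document}
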